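# The Learning Rate Schedule Hidden in DecGD

Claude

*Autonomous unpublished manuscript*

## Abstract

DecGD, proposed by Shao and Lin, multiplies the learning rate by a loss based vector that is meant to act like a decay schedule. We ask which schedule it produces, and answer the question near a nondegenerate minimizer, at a constant learning rate $\eta$, as the batch size $n$ grows. On the scale of $n$ iterations the effective learning rates solve a deterministic equation. When the noise covariance is proportional to the Hessian, this equation is the gradient flow of a log-determinant barrier. It then has a sharp critical learning rate, strictly below the stability limit of SGD with momentum. Above the critical rate, arbitrarily weak noise expels the iterates from the minimizer at a predictable time. Below it, DecGD anneals itself and stops at distance of order $1/n$ from the minimizer, instead of fluctuating at distance $n^{-1/2}$. The rescaled stopping point is asymptotically Gaussian. Its covariance comes from a triangular factorization of the Hessian, with the coordinates ordered by their gradient noise.

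## 1 Introduction

We study the minimization of an expected loss
$$f(x)=\mathbb E f(x;S),\qquad x\in\mathbb R^d,$$
from independent mini-batches of size $n$. At a constant learning rate, SGD with momentum (SGDM) keeps fluctuating around a minimizer, so a decay schedule is usually imposed by hand. DecGD [1] aims to supply this decay itself. It keeps a running first-order estimate $v_t$ of $\sqrt{f+c}$ in each coordinate and scales the step by $v_t$.

The analysis in [1] does not determine $v_t$. Its regret bound contains $1/v_T$, and its non-convex bound assumes a lower bound on $v_T$. We therefore ask: *which schedule does the loss based vector generate, and where does that schedule leave the iterates?*

**Contributions**

- We derive the limiting schedule in every dimension, throughout the stability region of SGDM (Theorem 1).
- For noise proportional to the Hessian, we prove a sharp transition between annealing and escape. The critical learning rate depends only on the momentum and the Hessian (Theorem 2).
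- We find the limit law of the point where DecGD stops. Its excess loss has order $n^{-2}$, against $n^{-1}$ for SGDM at a constant rate (Theorem 3).

**Related Work** The closest methods are AEGD [2] and SGEM [3]. Their stochastic guarantees also involve an uncontrolled auxiliary variable, and [3] names its asymptotics as an open issue. The closest theorem we know is due to Plakhov and Cruz [4]. For a scalar multiplicative rule driven by the signs of consecutive gradients, they separate convergence from divergence and locate the limit in a neighborhood of the solution. They do not give its law. Products of consecutive gradients also drive Kesten's rule [5] and hypergradient descent [6]. Chee and Li [7] observe that momentum can make their stationary mean positive.

We use several known ideas: averaging [8], stationary covariances of SGDM [9], a change of clock that restores compactness [10], and elimination of fast variables by a Schur complement [11]. Describing oscillations by a covariance supported on a critical eigenspace is familiar from central flows [12]. The limit theory in [11] has two prescribed, non-summable step sequences. Here there are up to $d$ time scales, and the steps are summable and depend on the trajectory.

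**Notation** Products and quotients of vectors are element-wise, and $|\cdot|$ is the Euclidean or operator norm. We put $h=1/n$, $\epsilon=n^{-1/2}$ and $A=\operatorname{diag}(a)$. Constants $C$ do not depend on $n$ or $t$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 DecGD

**Update Rules** Fix $\eta>0$ and $\gamma\in(0,1)$. Let $f_t$ be the mean loss over $n$ fresh independent samples, and let $u_t=\nabla f_t(x_t)/(2\sqrt{f_t(x_t)+c})$. With its default setting AMS = False, DecGD is
$$m_t=\gamma m_{t-1}+u_t,\qquad v_t=v_{t-1}+m_t(x_t-x_{t-1}),\qquad x_{t+1}=x_t-2\eta v_tm_t .$$
We count time from the end of the first iteration. The effective learning rates $a_t=2\eta v_t$ then satisfy
$$x_{t+1}=x_t-a_tm_t,\qquad a_t=a_{t-1}(1-y_t),\qquad y_t=2\eta\,m_tm_{t-1}.\tag{1}$$

**Intuition** Near a minimizer the loss hardly changes, but $y_t$ keeps accumulating. With small steps, consecutive momenta share most of their noise, so the steps shrink. With large steps the iterates overshoot, consecutive momenta disagree, and the steps grow.

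**Relevance and Difference** The sign in (1) is opposite to that of the rules in [4–6]. The auxiliary variable of AEGD only decreases, whereas (1) can move in either direction.

## 3 Convergence Analysis

**Assumption 1.** The function $f(x;S)+c$ is bounded below by a positive constant. On a ball $\mathcal B$ around $x^*$, the functions $f(\cdot;S)$ are $C^3$, and they and their first three derivatives are uniformly bounded. Moreover $\nabla f(x^*)=0$ and, with $g_*=\sqrt{f(x^*)+c}$,
$$H=\frac{\nabla^2f(x^*)}{2g_*}\succ0,\qquad \Sigma=\frac{\operatorname{Cov}\nabla f(x^*;S)}{4g_*^2}\succ0 .$$

We call the noise *aligned* if $\Sigma=\theta H$ for a scalar $\theta$. This holds for well-specified regular likelihood models and for least squares with independent label noise. Put
$$\beta=2+2\gamma,\qquad \mathcal S=\{a\in(0,\infty)^d:A\prec\beta H^{-1}\},\qquad L=\lambda_{\max}(\nabla^2f(x^*)).$$

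**Assumption 2.** As $n\to\infty$, the initial state $(x_0,m_0,a_0)$ tends in probability to $(x^*,0,a^0)$, where $a^0\in\mathcal S$.

The initialization of [1], at points tending to $x^*$, gives $a^0=2\eta g_*\mathbf 1$. We call this the *standard start*. It lies in $\mathcal S$ exactly when $\eta<\beta/L$, the stability condition of SGDM.

Let $\mathbb E_t$ denote expectation given the history through batch $t$.

**Lemma 1.** There are points $x_n^*$ with
$$n(x_n^*-x^*)\to e_*:=\frac{H^{-1}\operatorname{Cov}(\nabla f(x^*;S),f(x^*;S))}{4g_*^3}$$
such that the following holds for $e_t=x_t-x_n^*$. Whenever $x_t\in\mathcal B$, we have $|u_t|\le C$ and
$$u_t=He_t+r_t+\epsilon\xi_t,\qquad |r_t|\le C(|e_t|+\epsilon)|e_t|.$$
Here $r_t$ is determined by $x_t$, and
$$\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}\xi_t\xi_t^\top=\Sigma+O(|e_t|+\epsilon),\qquad \mathbb E_{t-1}|\xi_t|^p\le C_p\ \text{ for every }p\ge1 .$$

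### 3.1 The Schedule

For fixed $a>0$, the linearized update of $z_t=(e_t,m_t)$ has matrix
$$M(a)=\begin{pmatrix}I&-A\\H&\gamma I-HA\end{pmatrix}.$$
Pass to the variables $A^{-1/2}e$ and $A^{1/2}m$, and to an eigenbasis of $A^{1/2}HA^{1/2}$. Each eigenvalue $\mu$ then contributes a block
$$\begin{pmatrix}1&-1\\\mu&\gamma-\mu\end{pmatrix}\tag{2}$$
of determinant $\gamma$. If $\mu<\beta$, this block has spectral radius below one. If $\mu\ge\beta$, it has one eigenvalue in $(-1,0)$ and one in $(-\infty,-1]$. The latter equals $-1$ only when $\mu=\beta$.

For $a\in\mathcal S$, let $Z(a)$ be the unique solution of
$$Z=M(a)ZM(a)^\top+\hat\Sigma,\qquad\hat\Sigma=\operatorname{diag}(0,\Sigma).$$
Let $\Gamma(a)$ be the lower right block of $M(a)Z(a)$. It is the stationary covariance of consecutive momenta. Let $\bar a:[0,s_*)\to\mathcal S$ be the maximal solution of
$$\dot a_i=-2\eta\,a_i\Gamma_{ii}(a),\qquad a(0)=a^0.\tag{3}$$
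We say that the schedule *anneals* if $s_*=\infty$ and $\bar a(s)\to0$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\bar s<s_*$,
$$\max_{t\le n\bar s}\big(|a_t-\bar a(t/n)|+|x_t-x^*|\big)\to0\quad\text{in probability}.$$
The schedule anneals if $|a^0|$ is small enough. Whenever it anneals,
$$\frac{\log\bar a_i(s)}s\to-\lambda_i,\qquad \lambda_i:=\frac{2\eta\gamma\,\Sigma_{ii}}{1-\gamma^2}.$$

**Remark 1.** The loss based vector changes by order one while the loss stays within $o(1)$ of $f(x^*)$. Its schedule is set by noise and curvature.

### 3.2 The Critical Learning Rate

**Theorem 2.** Suppose in addition that $\Sigma=\theta H$.

(i) With $\kappa=2\eta\theta/(1-\gamma)$, equation (3) reads
$$\dot a_i=-\kappa\,a_i\,\partial_i\Phi(a),\qquad \Phi(a)=\operatorname{tr}(AH)+2\log\det(\beta H^{-1}-A).$$

(ii) There is a number $\eta_c$, depending only on $\gamma$ and $\nabla^2f(x^*)$, with
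$$\frac{2\gamma}L\le\eta_c<\frac{2+2\gamma}L,$$
such that the following holds for the standard start. If $\eta<\eta_c$, the schedule anneals. If $\eta_c<\eta<\beta/L$, then $s_*<\infty$.

(iii) If $s_*<\infty$, then for every $\bar s>s_*$,
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\Big(\max_{t\le n\bar s}|x_t-x^*|\le\delta\Big)=0 .$$

**Remark 2.** Above $\eta_c$, Theorems 1 and 2 place the first excursion of order one at time $(s_*+o(1))n$. A larger batch delays the excursion but does not prevent it, although SGDM is linearly stable at the same learning rate.

### 3.3 The Final Iterate

Order the coordinates so that $\Sigma_{11}\ge\dots\ge\Sigma_{dd}$. Factor $H=UDU^\top$, with $U$ unit upper triangular and $D$ diagonal, and put
$$\theta_k=(U^{-1}\Sigma U^{-\top})_{kk}/D_{kk}.$$
For aligned noise, every $\theta_k$ equals $\theta$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that the schedule anneals. Suppose that the noise is aligned, or that the numbers $\Sigma_{ii}$ are distinct. Then with high probability $v_t\to0$ geometrically and $x_\infty=\lim_{t\to\infty}x_t$ exists. Moreover,
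$$n(x_\infty-x^*)\ \Rightarrow\ \mathcal N\Big(e_*,\ U^{-\top}\operatorname{diag}\Big(\frac{\lambda_k\theta_k}{4D_{kk}}\Big)U^{-1}\Big).$$

Since $f(x)-f(x^*)=g_*(x-x^*)^\top H(x-x^*)+O(|x-x^*|^3)$, we obtain the following.

**Corollary 1.** If also $\Sigma=\theta H$ and $e_*=0$, then, for independent standard normal variables $X_k$,
$$n^2\big(f(x_\infty)-f(x^*)\big)\ \Rightarrow\ \frac{g_*\eta\gamma\theta^2}{2(1-\gamma^2)}\sum_{k=1}^dH_{kk}X_k^2 .$$

**Remark 3.** The proof shows that coordinate $k$ freezes near iteration $n\log n/\lambda_k$, so the noisiest coordinate freezes first. The quieter coordinates are still in equilibrium at that time, and eliminating them produces the factorization. The law of the loss in Corollary 1 depends on $H$ only through its diagonal.

## 4 Examples

The following examples have aligned noise and the standard start.

**Diagonal Hessian** The flow decouples. Coordinate $i$ grows exactly when $a_iH_{ii}>2\gamma$, so $\eta_c=2\gamma/L$. At the default $\gamma=0.9$ this is $1.8/L$, against $3.8/L$ for SGDM.

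**Circulant Hessian** Let $\nabla^2f(x^*)$ be circulant with eigenvalues $L_j$. By symmetry all coordinates of $\bar a$ stay equal. By (6) below, $\eta_c$ is the unique root in $(0,\beta/L)$ of
$$\sum_jL_j\,\frac{\eta L_j-2\gamma}{\beta-\eta L_j}=0 .$$
For the spectrum $(L,\ell,\dots,\ell)$ with $\ell/L<2\gamma/\beta$, the root tends to $\beta/L$ as $d\to\infty$. Thus both bounds in Theorem 2(ii) are sharp. A rotation of the coordinates can move $\eta_c$ across almost the whole interval.

**Least Squares** Take $f(x;S)=\frac12(\varphi^\top x-Y)^2$ with bounded features and $\mathbb E\varphi\varphi^\top\succ0$. Let the label noise be bounded, symmetric and independent of $\varphi$, with variance $\sigma^2>0$. Then $e_*=0$. For $\eta<\eta_c$, the limit law in Corollary 1 has mean
$$\frac{\eta\gamma\,\sigma^4\,\mathbb E|\varphi|^2}{16(1-\gamma^2)(c+\sigma^2/2)} .$$

## 5 Conclusion

At small learning rates, DecGD does generate a decay schedule. It is asymptotically exponential in each coordinate, at a rate proportional to that coordinate's gradient variance. For aligned noise, the same feedback destabilizes the method above $\eta_c$. These results are local and asymptotic in the batch size, with the dimension fixed. They leave open:

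- the case $\eta=\eta_c$, and the behavior after an escape;
- whether the transition is sharp for noise that is not aligned;
- the schedule generated when AMS = True.

## 6 Broader Impact

This work is theoretical and reports no experiments. It shows that learning rates that are stable for SGDM, and appear stable in short runs of DecGD, can fail in long runs of DecGD.

# Appendices

By conditioning, we may take the initial states to be deterministic. We set $\xi_t=0$ when $x_t\notin\mathcal B$, and we always take $n$ large.

## A Proof of Lemma 1

Let $G_n=\mathbb E\sqrt{f_t+c}$. The first two derivatives of $\sqrt{f_t+c}$ are smooth functions of the sample mean of the bounded vector $(f,\nabla f,\nabla^2f)(x;S)$. This mean deviates from its expectation by $O(\epsilon)$ in every $L^p$, uniformly on $\mathcal B$. Hence
$$\nabla^2G_n(x)=H+O(|x-x^*|+\epsilon).$$
For the same reason, $\xi_t=(u_t-\nabla G_n(x_t))/\epsilon$ has bounded conditional moments. A first-order expansion gives it conditional covariance $\Sigma+O(|x_t-x^*|+\epsilon)$.

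At $x^*$, expand $1/(2\sqrt{f_t+c})$ around $f_t=f$. This gives
$$\nabla G_n(x^*)=-hHe_*+O(\epsilon^3).$$
Since $G_n$ is uniformly strongly convex near $x^*$, it has a critical point $x_n^*=x^*+he_*+o(h)$. Take $r_t=\nabla G_n(x_t)-He_t$. ∎

## B Proof of Theorem 1

While $x_{t+1}\in\mathcal B$,
$$z_{t+1}=M(a_t)z_t+(0,\ r_{t+1}+\epsilon\xi_{t+1}).\tag{4}$$

**A compactness lemma.** Introduce the clock $\tau_t=\sum_{j<t}(|z_j|^2+h)$. Fix $\bar s,\tau^\circ>0$, and then a small $\delta^\circ>0$. Stop at the first $t$ with $\tau_t>\tau^\circ$ or $|z_t|>\delta^\circ$. Before that time $\sum_{j\le t}|y_j|\le C(\tau^\circ+1)$. So $a_t$ stays in a compact subset of $(0,\infty)^d$, and $x_{t+1}\in\mathcal B$.

The martingale differences obtained by centering $z_{t+1}z_{t+1}^\top$ and $z_{t+1}z_t^\top$ have conditional second moments at most $Ch(|z_t|^2+h)$. Their stopped sums therefore have second moments $O(h)$. Let $\Omega_n$ be the event that these sums never exceed $n^{-1/3}$ in norm, and that $\epsilon|\xi_t|\le n^{-1/3}$ for $t\le n\bar s$. By Doob's and Markov's inequalities, $\mathbb P(\Omega_n)\to1$.

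**Lemma 2.** Along a sequence $n\to\infty$, choose a sample path in $\Omega_n$ and a time $T_n\le n\bar s$, no later than the first $t$ with $\tau_t>\tau^\circ$. Suppose $\max_{t\le T_n}|z_t|\to0$. Then, along a subsequence, $\tau_{T_n}\to\bar\tau$, and $(a_t,ht)$ converges uniformly as a function of $\tau_t$ to a Lipschitz curve $(\alpha,s)$ on $[0,\bar\tau]$, with $\alpha>0$. There is a matrix function $Z\succeq0$ such that, almost everywhere and with $M=M(\alpha)$,
$$\operatorname{tr}Z+s'=1,\qquad Z=MZM^\top+s'\hat\Sigma,\qquad \alpha_i'=-2\eta\,\alpha_i(MZ)_{d+i,d+i}.\tag{5}$$

*Proof.* Between any two times, each of $\log a_t$, $ht$ and $\sum_{j<t}z_jz_j^\top$ changes by at most $C$ times the change in $\tau_t$, plus $o(1)$. The Arzelà–Ascoli theorem gives Lipschitz limits. Let $Z$ be the derivative of the third limit. The first identity follows from the definition of the clock.

By (4) and Lemma 1,
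$$\mathbb E_tz_{t+1}z_{t+1}^\top=M(a_t)z_tz_t^\top M(a_t)^\top+h\hat\Sigma+o(|z_t|^2+h),$$
$$\mathbb E_tz_{t+1}z_t^\top=M(a_t)z_tz_t^\top+o(|z_t|^2).$$
Sum over $t$. The martingale and boundary terms vanish in the limit, and the first equation gives the second identity. The second equation, together with $\log(1-y)=-y+O(y^2)$, gives the third. ∎

Where $\alpha\in\mathcal S$, (5) forces $Z=s'Z(\alpha)$ and $s'=1/(1+\operatorname{tr}Z(\alpha))$. There $\alpha$ solves the differential equation in (3) in the time $s$.

**Convergence to the schedule.** Let $\bar s<s_*$, and let $\mathcal K\subset\mathcal S$ be a compact neighborhood of $\bar a([0,\bar s])$. Take $\tau^\circ>\int_0^{\bar s}(1+\operatorname{tr}Z(\bar a))\,ds$. Let $T_n$ be the first time at which $t=\lfloor n\bar s\rfloor$, $a_t\notin\mathcal K$ or $\tau_t>\tau^\circ$.

The norm $\|z\|_a^2=\sum_{k\ge0}|M(a)^kz|^2$ depends smoothly on $a\in\mathcal S$, and $M(a)$ contracts it uniformly on $\mathcal K$. Also $|a_{t+1}-a_t|\le C|z_t||z_{t+1}|$. So while $z_t$ is small, (4) gives on $\Omega_n$
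$$\|z_{t+1}\|_{a_{t+1}}\le\rho_0\|z_t\|_{a_t}+Cn^{-1/3}$$
for a constant $\rho_0<1$. By induction, $|z_t|\le C(\rho_0^t|z_0|+n^{-1/3})$ for $t\le T_n$.

Lemma 2 now applies to every choice of paths in $\Omega_n$. Each limit lies in $\mathcal K$, so $\alpha=\bar a(s)$. It therefore stays in the interior of $\mathcal K$ and has $\bar\tau<\tau^\circ$. Thus $T_n=\lfloor n\bar s\rfloor$ for large $n$, and the convergence follows. We have also shown that $|z_{\lfloor n\bar s\rfloor}|\le n^{-1/4}$ with high probability.

**Small steps.** Consider the stationary chain $z^+=M(a)z+(0,\xi)$ with independent centered noise of covariance $\Sigma$. Put $B=A/(1-\gamma)$ and $\hat e=e-Bm$. Then
$$\hat e=e^+-\gamma Bm,\qquad \hat e^+=\hat e-B(He^++\xi).$$
Stationarity of $\mathbb E\,\hat e^\top B^{-1}\hat e$ gives
$$2\,\mathbb E\,\hat e^\top He^+=\mathbb E\,(He^++\xi)^\top B(He^++\xi).$$
Since $\mathbb E|m|^2\le C(1+\mathbb E|e|^2)$, it follows that $\mathbb E|e|^2\le C|a|(1+\mathbb E|e|^2)$. As $a\to0$, the momentum therefore differs from $\sum_{k\ge0}\gamma^k\xi_{t-k}$ by $o(1)$ in $L^2$. Hence $\Gamma(a)\to\gamma\Sigma/(1-\gamma^2)$. Both remaining claims follow from (3). ∎

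## C Proof of Theorem 2

**(i)** In the variables of (2), the noise has covariance $\theta A^{1/2}HA^{1/2}$. The blocks are thus uncorrelated, and block $\mu$ has noise variance $\theta\mu$. Its stationary equations give
$$\mathbb Em^2=\frac{2\theta\mu}{(1-\gamma)(\beta-\mu)},\qquad \mathbb Eem=\frac{\mathbb Em^2}2,\qquad \mathbb Ee^2=\frac{\theta(1+\gamma)}{(1-\gamma)(\beta-\mu)},$$
$$\mathbb Em^+m=\Big(\gamma-\frac\mu2\Big)\mathbb Em^2=\frac\theta{1-\gamma}\Big(\mu-\frac{2\mu}{\beta-\mu}\Big).$$
In the original variables,
$$\Gamma(a)=\frac\theta{1-\gamma}(H-2N),\qquad N=(\beta H^{-1}-A)^{-1}.$$
Since $\partial_i\Phi=H_{ii}-2N_{ii}$, this proves (i).

**(ii)** Put $F=-\nabla\Phi$, so that $\dot a=\kappa aF(a)$. Then $\partial_jF_i=2N_{ij}^2\ge0$. Since $N\succeq H/\beta$, we also have $\partial_iF_i\ge c_1>0$. In terms of the eigenvalues $\mu_j$ of $HA$,
$$\sum_ia_iF_i=\sum_j\frac{\mu_j(\mu_j-2\gamma)}{\beta-\mu_j}\ge\frac{2\beta}{\beta-\mu_{\max}}-C.\tag{6}$$

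The set $\mathcal S$ is bounded, and $e^{\kappa H_{ii}s}\bar a_i(s)$ increases. So if $s_*<\infty$, then $\bar a(s)$ converges as $s\uparrow s_*$ to a positive point with $\mu_{\max}=\beta$.

The constant $\kappa$ only fixes the unit of time, so for this part we set it to one. Call a solution *global* if $s_*=\infty$. We use the Kamke–Müller comparison theorem [13]. It states that, for a $C^1$ field on an open convex set with nonnegative off-diagonal derivatives, a solution starting below a supersolution stays below it while both exist.

*If the solution $b$ from $ka^0$ is global and $k>1$, then the solution $a$ from $a^0$ anneals.* Indeed, $F(b)\ge F(b/k)$, so $b/k$ is a supersolution. Hence $a\le b/k$, and $a$ is global. Furthermore,
$$\frac d{ds}\log\frac{b_i}{a_i}=F_i(b)-F_i(a)\ge c_1(k-1)a_i .$$
If $\int_0^\infty a_i=\infty$, then $a_i\to0$ because $b_i$ is bounded. If $\int_0^\infty a_i<\infty$, then $\dot a_i\ge-H_{ii}a_i$ gives $a_i(s)\le C\int_s^{s+1}a_i\to0$. This proves the claim.

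Let $\eta_c$ be the supremum of the $\eta<\beta/L$ for which the standard start is global. The claim gives the dichotomy. In the variable $a/(2g_*)$ the start is $\eta\mathbf 1$ and, up to a change of time unit, $H$ is replaced by $\nabla^2f(x^*)$. So $\eta_c$ has the stated dependence.

If $\mu_{\max}<2\gamma$, then $N\prec H/2$ and every $a_i$ decreases. Thus $\eta_c\ge2\gamma/L$.

For the upper bound, note that $\Phi\ge2d\log(\beta-\mu_{\max})-C$. Once $\Phi$ is sufficiently negative, (6) and the Cauchy–Schwarz inequality give
$$\dot\Phi=-\sum_ia_iF_i^2\le-\frac{(\sum_ia_iF_i)^2}{\sum_ia_i}\le-c_2e^{-\Phi/d}$$
with $c_2>0$. Such a solution is not global. Since $\Phi(2\eta g_*\mathbf 1)\to-\infty$ as $\eta\uparrow\beta/L$, we get $\eta_c<\beta/L$.

**(iii)** By the formulas in (i) and by (6), on $[0,s_*)$ we have
$$\operatorname{tr}Z(\bar a)\le\frac C{\beta-\mu_{\max}}\le C'+C''\sum_i\dot{\bar a}_i .$$
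Hence $\tau_*=\int_0^{s_*}(1+\operatorname{tr}Z(\bar a))\,ds$ is finite.

Suppose (iii) fails, and take $\tau^\circ=\tau_*+1$. Then there are paths in $\Omega_n$, along a sequence $n\to\infty$, with $\max_{t\le n\bar s}|x_t-x^*|\to0$. The recursion for $m_t$ gives $\max_{t\le n\bar s}|z_t|\to0$ on these paths. Apply Lemma 2, stopping when $t=\lfloor n\bar s\rfloor$ or $\tau_t>\tau^\circ$.

The limit follows $\bar a$ until clock time $\tau_*$, when $s=s_*$ and $\mu_{\max}=\beta$. Either $s(\bar\tau)=\bar s$ or $\bar\tau=\tau^\circ$, so $\bar\tau>\tau_*$. We show that (5) cannot hold on $(\tau_*,\bar\tau)$.

First, $\alpha$ cannot re-enter $\mathcal S$. On a maximal interval spent in $\mathcal S$ after $\tau_*$, the function $\Phi(\alpha)$ would be finite and nonincreasing, yet tend to $-\infty$ at the left endpoint.

So $M(\alpha)$ has a real eigenvalue $\zeta\le-1$. Let $\ell=(\ell_1,\ell_2)$ be a left eigenvector. The form of $M$ shows that $\ell_2\ne0$. By (5),
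$$(1-\zeta^2)\,\ell^\top Z\ell=s'\,\ell_2^\top\Sigma\ell_2 .$$
The left side is nonpositive and $s'\ge0$. Hence, almost everywhere, $s'=0$, $\operatorname{tr}Z=1$ and $Z=MZM^\top$.

As $M$ is invertible, every vector in the range of $Z$ has a bounded two-sided orbit under $M$. By (2), it lies in $\ker(M+I)$. Every $(e,m)$ in this kernel satisfies $HAm=\beta m$. Let $Y$ be the lower right block of $Z$, and put $X=\beta H^{-1}-\operatorname{diag}\alpha$. Then $Y\ne0$, the range of $Y$ lies in $\ker X$, and (5) gives $\alpha_i'=2\eta\alpha_iY_{ii}$.

Thus $X'\preceq0$ and $\operatorname{tr}(YX')<0$. If $\Pi$ is the orthogonal projection onto $\ker X$, it follows that $\operatorname{tr}(\Pi X')<0$ almost everywhere on $(\tau_*,\bar\tau)$.

However, the ordered eigenvalues of $X$ are Lipschitz, so each has derivative zero almost everywhere on its zero set. By first-order perturbation theory, the derivatives of the vanishing eigenvalues sum to $\operatorname{tr}(\Pi X')$. This is a contradiction. ∎

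## D Proof of Theorem 3

By Appendix B, we can choose $s_n\to\infty$ slowly and restart at time $\lfloor ns_n\rfloor$. By the Markov property, it suffices to treat deterministic initial states with
$$|a_0|\to0,\qquad \min_ia_{0,i}\ge1/\log n,\qquad |z_0|\le n^{-1/4}.$$
Put $T=\lceil n\log^2n\rceil$ and $w_t=1+ht$. We write $X\lesssim Y$ if $X\le(\log n)^CY$ with high probability, uniformly in the time indices.

### Step 1: Decay of the learning rates

Let $\nu_0=0$, $\nu_t=\gamma\nu_{t-1}+\xi_t$ and $\bar m_t=m_t-\epsilon\nu_t$. Define
$$\chi_t=1+|\nu_t|+|\nu_{t-1}|,\qquad \omega_t=|e_t|+|\bar m_t|+|\bar m_{t-1}|,\qquad q_t=h\chi_t^2+\omega_t^2 .$$
While the iterates stay in $\mathcal B$, we have $\bar m_t=\gamma\bar m_{t-1}+O(|e_t|)$ and
$$|m_t|^2+|m_{t-1}|^2+|u_t|^2+|y_t|+|r_t|\le Cq_t .$$

Squaring the recursion for $\nu_t$ shows, in each coordinate, that
$$\sum_{j\le t}\nu_j\nu_{j-1}-\frac\gamma{1-\gamma^2}\Big(\sum_{j\le t}\mathbb E_{j-1}\xi_j^2-\nu_t^2\Big)$$
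is a martingale whose increments have bounded second moments. With high probability, any such martingale is bounded in absolute value by $n^{-2/5}(n+t)$ for all $t$. To see this, apply Doob's inequality on the ranges $t\le2^kn$ and sum over $k$.

Apply the same fact to the centered $|\xi_j|^4$, and use Markov's inequality for $\chi_t$. With high probability, for all $t\ge1$,
$$\sum_{j\le t}\chi_j^4\le C(n+t),\qquad\chi_t\le(n+t)^{1/10}.\tag{7}$$

We work on these events. Expanding $y_j$, we obtain, as long as the iterates stay in $\mathcal B$,
$$\Big|\sum_{t_1<j\le t}y_{j,i}-\lambda_ih(t-t_1)\Big|+\sum_{t_1<j\le t}y_{j,i}^2\le C\sum_{t_1<j\le t}(\omega_j^2+\epsilon\chi_j\omega_j)+n^{-1/3}w_t.\tag{8}$$

Set
$$W_t=\min\{e^{\lambda_dht/2},n^{1/2}\},\qquad J_t=\sum_{1\le j\le t}W_j\omega_j^2 .$$
Let $\sigma$ be the largest $t\le T$ with $J_t\le J_*$. Here the constant $J_*$ is so small that $x_t\in\mathcal B$ and $|y_t|\le\frac12$ for $t\le\sigma$. By (7) and summation by parts, $h\sum_{j\le T}\chi_j^2/W_j\le C$. Then (8) and the Cauchy–Schwarz inequality give, for $t_1\le t\le\sigma$,
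$$\Big|\log\frac{a_{t,i}}{a_{0,i}}+\lambda_iht\Big|\le C,\qquad \Big|\log\frac{a_{t,i}}{a_{t_1,i}}+\lambda_ih(t-t_1)\Big|\lesssim W_{t_1}^{-1/2}.\tag{9}$$

### Step 2: One Lyapunov function for all time scales

Let $b_t=a_t/(1-\gamma)$, $B_t=\operatorname{diag}b_t$ and $\hat e_t=e_t-b_tm_t$. From (1),
$$e_{t+1}=\hat e_t+\gamma b_tm_t,\qquad \hat e_{t+1}=\hat e_t-b_t(u_{t+1}-y_{t+1}m_{t+1}).\tag{10}$$
Define
$$\pi_t=\frac{\hat e_t}{b_t+h},\qquad R_t=\operatorname{diag}\frac{b_t}{b_t+h},\qquad K_t=R_tHR_t+I-R_t,\qquad V_t=\pi_t^\top K_t^{-1}\pi_t,$$
and $\rho_t=\operatorname{tr}(R_t-R_t^2)$. The entries of $R_t$ are near one for fast coordinates and near zero for frozen ones.

Fix $t<\sigma$. We omit the index $t$ from $B,R,K,\pi,m,V,\rho$ and the index $t+1$ from $u,y,\xi,\chi,\omega,q$. We use four facts.

- Since $0\prec R\prec I$, we have $C^{-1}I\preceq K\preceq CI$.
- The matrix $RKR^{-1}=R^2H+I-R$ is bounded and has determinant $\det K$, so its inverse is bounded. Hence $|RK^{-1}\pi|\le C|R\pi|$.
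- Since $(I-R)B=hR$, we have $RHB=KB+hR(HR-I)$ and $h|R\pi|^2\le\rho\,\pi^\top B\pi$.
- Since $b_{t+1}+h=(b_t+h)(1-Ry)$, the diagonal of $R_{t+1}-R$ is $-R(I-R)y/(1-Ry)$. Hence $|K_{t+1}^{-1}-K^{-1}|\le C\rho q$.

By (10),
$$e_{t+1}=B(\pi+\gamma m)+h\pi,\qquad \pi_{t+1}=\frac{\pi-Ru+R(y\,m_{t+1})}{1-Ry}.\tag{11}$$
Insert Lemma 1 and the third fact to get
$$\pi_{t+1}=\pi-KB(\pi+\gamma m)-\epsilon R\xi+R\delta_t,\qquad|\delta_t|\le Cq(1+|\pi|).\tag{12}$$

Now expand $V_{t+1}$. By the second and third facts and Young's inequality,
$$2|\pi^\top K^{-1}R\delta_t|\le\tfrac14\pi^\top B\pi+C(h\rho\chi^4+\omega^2)(1+V).$$
Also,
$$2\gamma|\pi^\top Bm|\le\tfrac14\pi^\top B\pi+Cq,\qquad |\pi_{t+1}-\pi|^2\le C\big(|a_0|\,\pi^\top B\pi+q+q^2(1+V)\big).$$
The change in $K$ contributes at most $C\rho q(1+V)$. Therefore
$$V_{t+1}\le V-\pi^\top B\pi-2\epsilon\,\pi^\top K^{-1}R\xi+Ch\chi^2+\psi_t(1+V),\tag{13}$$
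where $\psi_t=C(h\rho\chi^4+h^2\chi^4+\omega^2)$.

By (9), $\rho_t$ is at most a constant times its deterministic value for the steps $b_{0,i}e^{-\lambda_iht}$. These deterministic values sum to $O(n)$. Since $\mathbb E\chi_t^4\le C$ and $J_\sigma\le J_*$, we get $\sum_{t<\sigma}\psi_t=O_{\mathbb P}(1)$.

Put $Y_t=w_t^2+V_t$, and use (13) in the inequality $\log Y_{t+1}-\log Y_t\le(Y_{t+1}-Y_t)/Y_t$. The martingale differences $2\epsilon\pi^\top K^{-1}R\xi/Y_t$ can be defined for all $t$ by setting them to zero unless $a_t>0$. Their conditional variances are at most $Ch/w_t^2$, so their partial sums are uniformly $O_{\mathbb P}(1)$. Summing gives, uniformly in $t\le\sigma$,
$$\log Y_t+\sum_{j<t}\frac{\pi_j^\top B_j\pi_j}{Y_j}\le2\log w_t+O_{\mathbb P}(1).$$
Since $Y_t\ge w_t^2$, we conclude that
$$\max_{t\le\sigma}\frac{V_t}{w_t^2}+\sum_{t\le\sigma}\frac{\pi_t^\top B_t\pi_t}{w_t^2}=O_{\mathbb P}(1).\tag{14}$$

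The first identity in (11) holds for all $t\le\sigma$, and gives
$$|e_{t+1}|^2\le C\big(|b_t|\,\pi_t^\top B_t\pi_t+|b_t|^2|m_t|^2+h^2V_t\big).$$
By (9), $W_{t+1}|b_t|\le C|a_0|/w_t^2$. So (7) and (14) yield
$$\sum_{t\le\sigma}W_{t+1}|e_{t+1}|^2=O_{\mathbb P}\big(|a_0|+n^{-1/2}\log^6n\big)=o_{\mathbb P}(1).$$
In particular $x_{\sigma+1}\in\mathcal B$ with high probability. The recursion for $\bar m_t$ and the bound $W_{t+1}/W_t\le1+Ch$ then give $J_{\sigma+1}=o_{\mathbb P}(1)$. Thus $\sigma=T$ with high probability, and
$$\max_{t\le T}|\pi_t|\lesssim1,\qquad\sum_{t\le T}\pi_t^\top B_t\pi_t\lesssim1,\qquad\sum_{1\le t\le T}q_t\lesssim1.\tag{15}$$

### Step 3: Frozen coordinates stay frozen

By (11) and (12),
$$e_{t+1}=h\pi_t-K_t^{-1}\big(\pi_{t+1}-\pi_t+\epsilon R_t\xi_{t+1}-R_t\delta_t\big).$$
The total variation of $K_t^{-1}$ up to $T$ is $\lesssim1$. Summation by parts, (15) and Doob's inequality show that the partial sums of $e_t$ up to $T$ are $\lesssim1$. The same then holds for $u_t$, and hence for $m_t$.

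The total variation of $a_{t,i}$ on $[t_1,T]$ is $\lesssim a_{t_1,i}$. A second summation by parts, in (1), gives
$$|e_{t,i}-e_{t_1,i}|\lesssim a_{t_1,i}\qquad(t_1\le t\le T).\tag{16}$$

Next consider times beyond $T$. By (9), (11) and (15), we have $|a_T|\le n^{-10}$ and $|e_t|\lesssim h$ for $T/2\le t\le T+1$. Hence $|\bar m_T|\lesssim h$.

As long as $|e_j|\le n^{-3/4}$ for $T\le j\le t$, we have $\omega_j\le Cn^{-3/4}$ for $T<j\le t$. The right side of (8), with $t_1=T$, is then at most $n^{-1/5}w_t$. The inequality $|1-y|\le e^{-y+y^2/2}$ holds for every real $y$, so
$$|a_{t,i}|\le Cn^{-10}e^{-\lambda_ih(t-T)/2}.$$
Since $|m_j|\le C$ in $\mathcal B$, the path from $x_T$ to $x_{t+1}$ has length at most $Cn^{-9}$. By induction, the condition on $e_j$ holds forever. Thus $v_t\to0$ geometrically, $e_\infty=\lim e_t$ exists, and $|e_\infty-e_T|\le Cn^{-9}$.

### Step 4: Elimination of the fast coordinates

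Let $\mathsf Q$ be the set of coordinates with a given rate $\lambda$. Let $\mathsf P$ and $\mathsf F$ be the sets with larger and smaller rates, respectively. Terms involving an empty set are omitted.

Choose $\iota\in(0,1/40]$ small, and set $t_\pm=\lceil(1\pm\iota)n\log n/\lambda\rceil$. By (9), for small $\iota$ the windows $[t_-,t_+]$ of distinct rates are disjoint, and within the window
$$|b_{t,\mathsf P}|\le n^{-1-10\iota},\qquad |b_{t,\mathsf Q}|\lesssim n^{-1+\iota},\qquad \min_{i\in\mathsf F}b_{t,i}\ge n^{-1+10\iota},\qquad W_t\ge n^{20\iota}.$$
All sums over $t$ below run over $t_-\le t<t_+$.

Put $\tilde\pi_t=\hat e_{t,\mathsf F}/b_{t,\mathsf F}$. Then $|\tilde\pi_t|\le2|\pi_{t,\mathsf F}|$ and, by (10),
$$\tilde\pi_{t+1}-\tilde\pi_t=-u_{t+1,\mathsf F}+y_{t+1,\mathsf F}(\tilde\pi_{t+1}+m_{t+1,\mathsf F}).$$
By (7), (15) and $J_T\le J_*$, within the window
$$h\sum\big(|\tilde\pi_t|^2+|\tilde\pi_{t+1}|^2\big)\lesssim n^{-10\iota},\qquad \sum\omega_{t+1}^2\lesssim n^{-20\iota},\qquad |m_t|\lesssim n^{-10\iota}.$$
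The Cauchy–Schwarz inequality and (16) now give
$$\sum\Big(|y_{t+1}|\big(|m_{t+1}|+|\tilde\pi_{t+1}|\big)+h\big(|m_t|+|\tilde\pi_t|\big)+|r_{t+1}|+|e_{t+1,\mathsf P}-e_{t_-,\mathsf P}|\Big)\lesssim n^{-5\iota}.\tag{17}$$

Define
$$\Xi=H_{\mathsf{QF}}H_{\mathsf{FF}}^{-1},\qquad \Delta=H_{\mathsf{QQ}}-\Xi H_{\mathsf{FQ}},\qquad E=H_{\mathsf{QP}}-\Xi H_{\mathsf{FP}},\qquad \zeta_t=\xi_{t,\mathsf Q}-\Xi\xi_{t,\mathsf F}.$$
The fast positions cancel in the combination
$$u_{t,\mathsf Q}-\Xi u_{t,\mathsf F}=\Delta e_{t,\mathsf Q}+Ee_{t,\mathsf P}+\epsilon\zeta_t+O(|r_t|).$$
Consider
$$p_t=\hat e_{t,\mathsf Q}+\Delta^{-1}Ee_{t_-,\mathsf P}-B_{t,\mathsf Q}\Xi\tilde\pi_t,$$
which satisfies $|p_t|\lesssim n^{-1+\iota}$. By (10) and the recursion for $\tilde\pi_t$,
$$p_{t+1}-p_t=-B_{t,\mathsf Q}\Big(u_{t+1,\mathsf Q}-\Xi u_{t+1,\mathsf F}+O\big(|y_{t+1}|(|m_{t+1}|+|\tilde\pi_{t+1}|)\big)\Big).$$
Moreover,
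$$\Delta e_{t+1,\mathsf Q}+Ee_{t+1,\mathsf P}=\Delta p_t+O\big(|b_{t,\mathsf Q}|(|m_t|+|\tilde\pi_t|)+|e_{t+1,\mathsf P}-e_{t_-,\mathsf P}|\big).$$

Let $\bar B_t=B_{t_-,\mathsf Q}\,e^{-\lambda h(t-t_-)}$. By (9), it approximates $B_{t,\mathsf Q}$ with relative error $\lesssim n^{-10\iota}$. Together with (17), this yields
$$p_{t+1}=(I-\bar B_t\Delta)p_t-\epsilon B_{t,\mathsf Q}\zeta_{t+1}+\mathrm{err}_t,\qquad\sum|\mathrm{err}_t|\lesssim n^{-1-3\iota}.\tag{18}$$

### Step 5: The Gaussian limit

Let $\Psi_t=\prod_{t<j<t_+}(I-\bar B_j\Delta)$, which is known at time $t_-$. The symmetric matrices $X_t=\Delta^{1/2}\bar B_t\Delta^{1/2}$ commute, and at time $t_-$ their eigenvalues equal $n^{-1+\iota}$ up to logarithmic factors. Hence the $\Psi_t$ are bounded, and $|\Psi_{t_--1}|\le\exp(-n^{\iota/2})$. Solving (18) gives
$$np_{t_+}=-\sqrt n\sum\Psi_tB_{t,\mathsf Q}\zeta_{t+1}+o_{\mathbb P}(1).\tag{19}$$

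The rows $\mathsf Q$ of $U^{-1}$ vanish on $\mathsf P$, and the same rows of $U^{-1}H=DU^\top$ vanish on $\mathsf F$. Therefore
$$(0,I,-\Xi)=U_{\mathsf{QQ}}(U^{-1})_{\mathsf Q,\cdot}\,,\qquad \Delta=U_{\mathsf{QQ}}D_{\mathsf{QQ}}U_{\mathsf{QQ}}^\top,\qquad U_{\mathsf{QQ}}^\top\big(e_{\mathsf Q}+\Delta^{-1}Ee_{\mathsf P}\big)=(U^\top e)_{\mathsf Q}.\tag{20}$$
By hypothesis, either $\Sigma=\theta H$ or $\mathsf Q$ is a single coordinate. In both cases $\theta_k$ has one value $\theta_{\mathsf Q}$ on $\mathsf Q$, and
$$\mathbb E_t\zeta_{t+1}\zeta_{t+1}^\top=\theta_{\mathsf Q}\Delta+O(n^{-10\iota}).$$
Up to an error $\lesssim n^{-8\iota}$, the conditional covariances of the terms in (19) thus sum to
$$\theta_{\mathsf Q}\,\Delta^{-1/2}\Big(n\sum X_t^2\prod_{t<j<t_+}(I-X_j)^2\Big)\Delta^{-1/2}.$$

Follow one eigenvalue $\ell_t$ of $X_t$, and put $k_t=n\ell_t/\lambda$. Then $k_{t_-}\to\infty$ and $k_{t_+}\to0$. Uniformly in the window,
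$$k_t-k_{t+1}=(1+o(1))\ell_t\to0,\qquad \prod_{t<j<t_+}(1-\ell_j)=e^{-k_t+o(1)}.$$
The corresponding eigenvalue of the bracket is therefore a Riemann sum converging to
$$\lambda\int_0^\infty ke^{-2k}\,dk=\frac\lambda4 .$$
So the total conditional covariance tends in probability to $\lambda\theta_{\mathsf Q}\Delta^{-1}/4$. The conditional fourth moments sum to $\lesssim n^{-1+4\iota}$.

We now use the martingale central limit theorem [14, Chapter 3]. It states that the sums of a square-integrable martingale difference array are asymptotically centered normal if, in probability, the total conditional variance tends to a constant and the total conditional fourth moment tends to zero. To ensure integrability, set the predictable coefficients in (19) to zero when their norm exceeds one. With high probability this changes nothing.

Apply the theorem to linear combinations of (19) over all the windows. The windows are disjoint, so the variances add. The vectors $np_{t_+}$ thus converge jointly to independent centered Gaussians with covariances $\lambda\theta_{\mathsf Q}\Delta^{-1}/4$.

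Finally, $|b_{t_+,\mathsf Q}|\lesssim n^{-1-\iota}$. By (15) and Step 3,
$$p_{t_+}=e_{\infty,\mathsf Q}+\Delta^{-1}Ee_{\infty,\mathsf P}+o_{\mathbb P}(h).$$
Multiplying by $nU_{\mathsf{QQ}}^\top$ and using (20), we get
$$nU^\top e_\infty\ \Rightarrow\ \mathcal N\Big(0,\operatorname{diag}\Big(\frac{\lambda_k\theta_k}{4D_{kk}}\Big)\Big).$$
Since $x_\infty=x_n^*+e_\infty$ and $n(x_n^*-x^*)\to e_*$, the theorem follows. ∎
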